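# CHARACTERIZING THE SAFETY PARADOX WITH INVISIBLE INTERVENTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A safe policy rarely violates its constraint, so its own data say little about its remaining risk. This is the safety paradox, and a proposed remedy is to collect data with a second, dual policy. We determine how far this remedy can go without resets to chosen states.

An *intervention* overrides transitions at random, within a known envelope of possible successors that includes a safe halt. Its *visibility* is the largest probability with which a dual policy can trigger it in one episode. In every environment, an $n$-episode confidence interval for the risk that is valid throughout the envelope must, with constant probability, cover the effects of all interventions of visibility $c/n$.

Our main result is a converse for finite MDPs and for realizable finite model classes of bounded eluder dimension. One algorithm, given a planning oracle, attains this interval for all policies at once. It loses a power $1\pm O(1/\lambda)$ at the endpoints and a factor $O(\lambda\Gamma/\sqrt{1-\gamma})$ in episodes, however small the risk is. Here $\lambda\ge2$ is arbitrary, $\gamma$ is the discount factor, and $\Gamma$ is the usual complexity of the class.

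Consequently, meeting a risk level $\alpha$ with relative slack $\epsilon$ takes $\tilde O(\Gamma\log(1/\alpha)/(\epsilon\kappa))$ episodes beyond the cost of learning the return, where $\kappa$ is the least visibility that can hide excess risk. We prove a matching lower bound, up to logarithms, for $S$-state MDPs with three successors per action, when $\kappa\lesssim\epsilon/\log S$ and $\log(S/\kappa)\lesssim\log(1/\alpha)\lesssim S$.

## 1 INTRODUCTION

Safety-critical applications of reinforcement learning (RL) ask for failure rates far below the reciprocal of any affordable number of training episodes. A learner must therefore judge events that its policy will almost never produce in training.

The object that carries this judgment is the feasibility function, which measures the long-term risk of violating a constraint. Yang et al. (2026) observed that it becomes harder to estimate as the policy improves, and named this the *safety paradox*. Their analysis concerns an upper bound on the relative error of Monte Carlo estimation. Their remedy, feasible dual policy iteration (FDPI), adds a dual policy that seeks violations, and its benefit is shown by experiments.

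This leaves the main question open: **in a given environment, how much can be learned about a tiny risk by choosing dual policies, and at what cost?** A dual policy controls the actions but not the noise, so it may be unable to make violations frequent. On the other hand, it may not need to. The steps of an accident can be studied in separate episodes and then assembled.

Standard sample complexity bounds cannot answer the question. Their additive error is at least of order $1/n$ after $n$ episodes, so they say nothing about smaller risks.

In this paper, we answer it through interventions that no dual policy is likely to trigger. Clearly, no learner can tell whether such an intervention is present. We show that this is essentially the only obstacle, at every scale of risk.

- **Limit.** In every environment, invisible interventions define an interval of risks that no generally valid method can narrow (Theorem 1).
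- **Attainment.** For finite MDPs and realizable finite classes of bounded eluder dimension, probing dual policy iteration (PDPI) attains this interval, up to losses that do not depend on the risk (Theorem 2). It needs no resets, coverage condition or lower bound on transition probabilities.
- **Safe RL.** In finite MDPs, the same quantity governs the best return available to a learner that is safe in every environment (Corollary 1 and Theorem 3). If the learner must instead compete with every $\alpha$-safe policy, its cost is logarithmic in $1/\alpha$ for a given bottleneck $\kappa$. This rate is optimal up to logarithms for bounded branching, in the range of Theorem 4.

All results concern the number of episodes. Planning is done by an oracle.

## 2 RELATED WORK

**Sample complexity of safe RL** Near-optimal additive guarantees are known for constrained MDPs with a generative model (Vaswani et al., 2022) and online (Liu et al., 2026). For chance constraints, Lu & Yi (2026) obtain matching bounds that grow as the inverse square of an additive safety margin. Wang et al. (2024) prove nearly horizon-free, variance-dependent regret for the model classes that we use. Their error per episode still contains a term of order $\Gamma/n$. For exact safety, Castellano et al. (2021) assume a lower bound on positive transition probabilities. Zuo et al. (2026) define an instance-dependent cost of eliminating unsafe actions, whose recursion multiplies inverse transition probabilities along a path. Our bounds also cover positive risks far below $1/n$.

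**Rare events and multiplicative accuracy** Adversarial sampling is widely used to estimate rare failures (Corso et al., 2022; Feng et al., 2023). It is known that entrywise multiplicative accuracy of a finite kernel gives global accuracy (Solan, 2003; Bazille et al., 2020). Zhang et al. (2022) combine such accuracy with the removal of rarely observed transitions. Our Proposition 1 is in this spirit. Theorem 2 needs only average Hellinger accuracy along executable trajectories.

**Tools** Theorem 1 is a two-point argument of the kind used by Donoho (1988) and Donoho & Liu (1991). Comparing rare events through Rényi divergence follows Atar et al. (2015), and discarding a little mass first is familiar from differential privacy (Bun & Steinke, 2016). Our exploration analysis uses inverse-count bonuses (Ménard et al., 2021), likelihood confidence sets and eluder arguments (Russo & Van Roy, 2013; Liu et al., 2022; Wang et al., 2024). The step that we add, Lemma 1, converts Hellinger error into an intervention and so makes the upper and lower bounds meet.

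## 3 PROBLEM STATEMENT

We consider an MDP $(\mathcal X,\mathcal U,p_{\rm init},P,r,\gamma)$ with standard Borel state and action spaces, rewards in $[0,1]$, and $0<\gamma<1$. A state violates the constraint if $h(x)>0$. Initial states do not violate it. Only the kernel $P$ is unknown. Policies may be randomized and history-dependent, and all sets and maps are measurable.

### 3.1 FEASIBILITY AND PRIOR KNOWLEDGE

**Definition 1** (Risk and return). *Let $N\in\mathbb N\cup\{\infty\}$ be the time of the first violation. The risk and return of $\pi$ are*
$$F^\pi=\mathbb E_P^\pi[\gamma^N],\qquad V^\pi=(1-\gamma)\,\mathbb E_P^\pi\sum_{t\ge0}\gamma^t r(x_t,u_t).$$
*We write $F_Q^\pi$ and $V_Q^\pi$ for these quantities under another kernel $Q$.*

Thus $F^\pi$ is the constraint decay function used by Yang et al. (2026), averaged over initial states. Safe RL at level $\alpha$ maximizes $V^\pi$ subject to $F^\pi\le\alpha$. Their problem is the case $\alpha=0$.

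We include an absorbing, non-violating state $\bot$ that represents a safe halt. The true system need never enter it.

**Definition 2** (Envelope). *An envelope is a known family of sets $\mathcal E(x,u)\subseteq\mathcal X$, each containing $\bot$, with $\mathcal E(\bot,u)=\{\bot\}$. A kernel $Q$ is admissible if $Q(\mathcal E(x,u)|x,u)=1$ for all $(x,u)$.*

We assume that $P$ is admissible. Taking $\mathcal E(x,u)=\mathcal X$ for $x\ne\bot$ expresses no prior knowledge. A known bound on how far the system moves in one step gives a smaller envelope.

### 3.2 DATA COLLECTION

The learner runs $n$ episodes of $H$ transitions, each starting from $p_{\rm init}$. Before each episode it chooses a *dual policy* from a known set $\Pi_{\rm d}$, using all earlier data. By default, $\Pi_{\rm d}$ contains all policies. Theorems 1 and 2 allow any set, such as a single policy or a KL neighborhood of one.

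Let $D(p,q)=1-\int\sqrt{pq}$ be the squared Hellinger distance, and let $D_Q(x,u)=D(P(\cdot|x,u),Q(\cdot|x,u))$. For a failure probability $\delta\in(0,1)$, our upper bounds hold in two settings.

**(F) Finite MDPs.** There are $S$ states and $A$ actions, and $|\mathcal E(x,u)|\le b$. Set
$$\Gamma=SAb\,\log(2SAbnH/\delta)\log(2nH).$$

**(M) Model classes.** The spaces are arbitrary, and $P$ belongs to a known finite class $\mathcal M$ of admissible kernels. Let $d\ge1$ bound its $\ell_1$ eluder dimension. That is, $d$ bounds the length of any sequence of state-action pairs $z_i$ for which there are $\theta\ge1/(nH)$ and $Q_i\in\mathcal M$ with
$$D_{Q_i}(z_i)>\theta,\qquad \sum_{j<i}D_{Q_i}(z_j)\le\theta\quad\text{for all }i.$$
Set $\Gamma=d\log(2|\mathcal M|/\delta)\log(2nH)$.

The notation $\tilde O$ hides only logarithmic factors of the kind contained in $\Gamma$.

## 4 THE LIMIT OF DUAL POLICIES

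### 4.1 INVISIBLE INTERVENTIONS

**Definition 3** (Intervention). *An intervention consists of a rate $a(x,u,y)\in[0,1]$ and an admissible kernel $\nu$. When $P$ produces the transition $(x,u,y)$, the intervention fires with probability $a(x,u,y)$ and replaces $y$ by a draw from $\nu(\cdot|x,u)$. It is a guard if the replacement is always $\bot$. Its visibility is*
$$\operatorname{vis}(a)=\sup_{\mu\in\Pi_{\rm d}}\mathbb E_P^\mu\Big[1-\prod_{t<H}(1-a_t)\Big],\qquad a_t=a(x_t,u_t,x_{t+1}).$$

We write $\bar a(x,u)=\int a(x,u,y)P(dy|x,u)$ for the mean rate. An intervention produces a new admissible kernel $P'$, and
$$F_{P'}^\pi\ \ge\ \mathbb E_P^\pi\Big[\gamma^N\prod_{t<N}(1-a_t)\Big],\qquad\text{with equality for a guard.}\tag{1}$$
Conversely, every admissible $P'$ is produced by an intervention whose mean rate is the total variation distance between $P(\cdot|x,u)$ and $P'(\cdot|x,u)$. In terms of densities, take $a=(1-p'/p)_+$ and $\nu\propto(p'-p)_+$.

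**Definition 4** (Hidden interval). *Let $\Phi^\pi(\eta)$ and $\Psi^\pi(\eta)$ be the infimum and supremum of $F_{P'}^\pi$ over interventions of visibility at most $\eta$.*

**Theorem 1.** *Suppose a learner outputs a closed interval that, in every admissible environment, contains the risk of $\pi$ with probability at least $1-\delta$. Then for every admissible $P$ and every $\eta\ge0$, its interval contains $[\Phi^\pi(\eta),\Psi^\pi(\eta)]$ with probability at least $1-2\delta-2n\eta$.*

*Proof Sketch.* Training in $P$ and in $P'$ gives identical data until the intervention fires. Appendix A.1 has the full argument. □

**Remark** Theorem 1 gives a form of the safety paradox that holds for all valid estimators. Suppose every allowed dual policy violates within an episode with probability at most $\beta$. The guard that intercepts all violations has visibility at most $\beta$, so $\Phi^\pi(\beta)=0$. Proving that the risk is positive then takes $\Omega(1/\beta)$ episodes.

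The theorem also shows why certification needs prior knowledge. If the envelope allows a jump to a violation from every initial state-action pair, the rate $\eta/H$ gives $\Psi^\pi(\eta)\ge\gamma\eta/H$ for $\eta\le1$.

### 4.2 RARE STEPS AND RARE TRAJECTORIES

In a finite MDP, the hidden interval has a concrete meaning. Let $W(x,u)$ be the supremum, over dual policies, of the probability of executing $(x,u)$ in an episode. Call a transition $(x,u,y)$ *$\omega$-accessible* if $W(x,u)P(y|x,u)\ge\omega$. Let $F_\omega^\pi$ be the part of $\mathbb E_P^\pi[\gamma^N]$ contributed by trajectories whose first $N$ transitions are all $\omega$-accessible.

**Proposition 1.** *In setting (F), let $\omega>0$ and $\theta=2\eta/(\omega(1-\gamma))<1$. Then*
$$\Phi^\pi(SAbH\omega)\le F_\omega^\pi,\qquad \Phi^\pi(\eta)\ge(F_\omega^\pi)^{1+\theta}.$$
*Suppose in addition that every transition allowed by the envelope, from a non-violating state to a state other than $\bot$, is $\omega$-accessible. Then*
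$$(F^\pi)^{1+\theta}\le\Phi^\pi(\eta)\le\Psi^\pi(\eta)\le(F^\pi)^{1-\theta}.\tag{2}$$

*Proof Sketch.* An invisible intervention changes each accessible transition by a factor close to one. Jensen's inequality turns these factors into a power of the risk. Appendix A.2 has the full argument. □

An accident can therefore be hidden only through a *single* step that is hard to provoke. The probability of the whole accident may be exponentially smaller than that of any step.

## 5 PROBING DUAL POLICY ITERATION

### 5.1 TURNING MODEL ERROR INTO AN INTERVENTION

Learning makes the squared Hellinger error $D_Q$ of a model $Q$ of order $1/n$ on average. The direct way to view $Q$ as an intervention uses a mean rate of order $\sqrt{D_Q}$, which is far above the scale of Theorem 1. The next lemma shows that a rate linear in $D_Q$ suffices, at the price of a power close to one.

**Lemma 1.** *Let $Q$ be admissible and $\lambda\ge2$.*

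*(a) There is a rate $a$ with $\bar a\le17\lambda D_Q$ with the following property. Take any policy $\pi$, any stopping time $T$, and any $Z\in[0,1]$ that is determined by the trajectory up to $x_T$ and vanishes when $T=\infty$. Then*
$$\mathbb E_P^\pi\Big[Z\prod_{t<T}(1-a_t)\Big]\le(\mathbb E_Q^\pi Z)^{1-1/\lambda}.\tag{3}$$

*(b) There is an intervention with $\bar a\le17\lambda D_Q/\sqrt{1-\gamma}$ whose kernel $P'$ satisfies $F_Q^\pi\le(F_{P'}^\pi)^{1-1/\lambda}$ for every $\pi$.*

*Proof Sketch.* Remove enough mass from each transition law to make the $\lambda$-th power of its likelihood ratio a supermartingale. Hölder's inequality then applies to whole trajectories. For (b), exchange the two kernels and reinsert the removed mass as an intervention. Appendix A.3 has the full argument. □

### 5.2 COLLECTING DATA WITH A PROBING DUAL POLICY

PDPI maintains nested sets $\mathcal C_k$ of plausible kernels. It also maintains a width $w_k(x,u)\in[0,1]$ that bounds the squared Hellinger distance between any two of them at $(x,u)$. A kernel belongs to $\mathcal C_k$ if it passed the following test after each of the first $k-1$ episodes.

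- **Setting (F).** Let $\iota=\log(4SAbnH/\delta)$. An admissible $Q$ passes if
$$\Big|\sqrt{Q(y|x,u)}-\sqrt{\hat P(y|x,u)}\Big|\le\sqrt{\iota/m(x,u)}$$
for every visited pair and every $y$. Here $\hat P$ is the empirical kernel and $m$ is the visit count. With $m_k$ the count before episode $k$, set $w_k=\min\{1,2b\iota/m_k\}$.
- **Setting (M).** Let $\iota=\log(4|\mathcal M|/\delta)$. A model passes if its log-likelihood is within $\iota$ of the largest in $\mathcal M$. Let $w_k(x,u)$ be the largest squared Hellinger distance at $(x,u)$ between members of $\mathcal C_k$.

The dual policy treats $w_k$ as the probability of a fictitious violation at each step, and tries to cause one. It is chosen together with a model so as to attain at least half of
$$\rho_k=\sup_{\mu\in\Pi_{\rm d},\ Q\in\mathcal C_k}\mathbb E_Q^\mu\Big[1-\prod_{t<H}\big(1-w_k(x_t,u_t)\big)\Big].\tag{4}$$
Unlike the dual objective of FDPI, this objective does not refer to real violations.

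### 5.3 OVERALL ALGORITHM

After $n$ episodes, PDPI reports
$$\underline F^\pi=\inf_{Q\in\mathcal C_{n+1}}F_Q^\pi,\qquad \overline F^\pi=\sup_{Q\in\mathcal C_{n+1}}F_Q^\pi.$$
Appendix B lists the steps. Our main result is the following.

**Theorem 2.** *In setting (F) or (M), let $\eta_n=K\Gamma/n$, where $K$ is a universal constant. With probability at least $1-\delta$, simultaneously for all policies $\pi$ and all $\lambda\ge2$,*
$$\Phi^\pi(\lambda\eta_n)^{\frac{\lambda}{\lambda-1}}\ \le\ \underline F^\pi\ \le\ F^\pi\ \le\ \overline F^\pi\ \le\ \Psi^\pi\Big(\frac{\lambda\eta_n}{\sqrt{1-\gamma}}\Big)^{\frac{\lambda-1}{\lambda}}.\tag{5}$$
*On the same event,*
$$\Phi^\pi\big(\sqrt{H\eta_n}\big)\le\underline F^\pi\le\overline F^\pi\le\Psi^\pi\big(\sqrt{H\eta_n}\big),\tag{6}$$
*and $|V_Q^\pi-V^\pi|\le2\sqrt{\eta_n}+\gamma^H$ for all $Q\in\mathcal C_{n+1}$ and $\pi\in\Pi_{\rm d}$.*

*Proof Sketch.* Lemma 1 shows that the dual policy meets uncertainty in the real environment at least a constant fraction as often as its model predicts. The total uncertainty that can be met is $O(\Gamma)$, so $\rho_{n+1}=O(\Gamma/n)$. A second use of Lemma 1 replaces each surviving model by an invisible intervention. Appendix A.4 has the full argument. □

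**Remark** By Theorem 1, a valid method with $n_0$ episodes is limited by the hidden interval at visibility of order $1/n_0$. By (5), PDPI reaches that interval, up to the stated powers, with $\tilde O(\lambda\Gamma n_0/\sqrt{1-\gamma})$ episodes. The lower endpoint needs only $\tilde O(\lambda\Gamma n_0)$. By (6), $\tilde O(H\Gamma n_0^2)$ episodes remove the powers altogether.

To solve safe RL, let $\Pi_{\rm d}$ contain all policies, and fix $\alpha\in[0,1/2]$ and $\epsilon\in(0,1]$. Set $\lambda=2+\log(1/\alpha)/\epsilon$ if $\alpha>0$, and $\lambda=2$ if $\alpha=0$.

**Definition 5** (Bottleneck). *The bottleneck is*
$$\kappa=\inf\{\eta\in[0,1]:\ \text{some }\pi\text{ has }F^\pi>e^{2\epsilon}\alpha\text{ and }\Phi^\pi(\eta)\le e^\epsilon\alpha\},$$
*with $\kappa=1$ if the set is empty.*

Fix any $Q_0\in\mathcal C_{n+1}$. The primal policy $\hat\pi$ maximizes $V_{Q_0}^\pi$ to within $\sqrt{\eta_n}$, subject to one of the two constraints below. The learner abstains if no policy meets the constraint.

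**Corollary 1.** *Let $\xi_n=5\sqrt{\eta_n}+2\gamma^H$. The following hold on the event of Theorem 2.*

*(a) Under the constraint $\overline F^\pi\le\alpha$, the output has $F^{\hat\pi}\le\alpha$. Moreover, $V^{\hat\pi}\ge V^\pi-\xi_n$ for every $\pi$ with $\Psi^\pi(\lambda\eta_n/\sqrt{1-\gamma})\le e^{-\epsilon}\alpha$.*

*(b) Under the constraint $\underline F^\pi\le\alpha$, the output has $V^{\hat\pi}\ge V^\pi-\xi_n$ for every $\pi$ with $F^\pi\le\alpha$. Moreover, $F^{\hat\pi}\le e^{2\epsilon}\alpha$ whenever $n>K\Gamma\lambda/\kappa$.*

*Proof.* The choice of $\lambda$ gives $(e^{-\epsilon}\alpha)^{1-1/\lambda}\le\alpha$ and $\alpha^{1-1/\lambda}\le e^\epsilon\alpha$. By (5), the comparison policies meet the respective constraints, and the return bounds follow from the last claim of Theorem 2. In (a), $F^{\hat\pi}\le\overline F^{\hat\pi}\le\alpha$. In (b), (5) gives $\Phi^{\hat\pi}(\lambda\eta_n)\le e^\epsilon\alpha$, and $\lambda\eta_n<\kappa$ then gives the risk bound. □

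Part (b) costs $\tilde O(\Gamma\log(1/\alpha)/(\epsilon\kappa))$ episodes, and the algorithm does not use $\kappa$. At $\alpha=0$, it gives exactly zero violation probability after $\tilde O(\Gamma/\kappa)$ episodes, provided that $\kappa>0$.

## 6 OPTIMALITY

Theorem 1 concerns estimation. Two questions remain about policy learning.

**Q1** Can a learner that is always safe earn more than part (a), perhaps by avoiding estimation?

**Q2** Can the number of episodes in part (b) be reduced?

### 6.1 THE BEST RETURN IN EACH ENVIRONMENT

**Theorem 3.** *In setting (F), suppose an $n$-episode learner satisfies $\mathbb E_Q[F_Q^{\hat\pi}]\le\alpha$ in every admissible environment $Q$. For every admissible $P$ and every $\xi\in(0,1)$, there is a policy $\bar\pi$ with*
$$\Psi^{\bar\pi}\Big(\frac{\xi}{SAb\,n}\Big)\le\frac{\alpha}{1-\xi},\qquad V^{\bar\pi}\ge\mathbb E_P[V^{\hat\pi}]-\xi.$$

*Proof Sketch.* One rate dominates all sufficiently invisible interventions. Condition the learner's output on this rate never firing. Appendix A.5 has the full argument. □

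So every such learner is nearly matched by a comparison policy of the type in Corollary 1(a). This answers **Q1** in every finite environment, up to the stated changes in visibility, risk level and return.

### 6.2 THE MINIMAX RATE

**Theorem 4.** *Let $\gamma\in[1/2,1)$, $A\ge3$ and $0<\epsilon\le1/48$. Take an integer $k\ge1$, a number $0<\kappa_0\le\epsilon/(64k)$, an integer $\ell\ge k+\log(1/\kappa_0)$, and $H\ge k+2\ell$. There are a level $\alpha$ with $\ell/2\le\log(1/\alpha)\le4\ell$ and a family of MDPs with $S=2^k(2\ell+1)+1$ states, $A$ actions and $b=3$, such that:*

1. *every member has $\kappa\ge\kappa_0$ and a policy of risk $\alpha$;*
2. *any learner that returns a policy of risk at most $e^{2\epsilon}\alpha$ with probability at least $3/4$ on every member needs*
$$n\ \ge\ c\,\frac{SA\log(1/\alpha)}{\epsilon\,\kappa_0\log S}$$
*episodes, where $c>0$ is universal.*

*Proof Sketch.* A violation requires passing $\ell$ stages. At each stage, one hidden action lowers the chance of slipping by order $\epsilon/\ell$. The learner must identify a constant fraction of these actions across many parallel lanes. Appendix A.6 has the full argument. □

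This matches Corollary 1(b) up to logarithmic factors and answers **Q2** for bounded branching.

## 7 CONCLUSION

In finite MDPs and in model classes of bounded eluder dimension, dual policies can resolve a tiny risk up to the effect of interventions that they cannot trigger. The limit depends on how hard individual steps are to provoke. It is attained, up to the stated losses, by a dual policy that seeks model uncertainty. Obtaining the same guarantee with model-free critics remains open.

## REFERENCES

Atar, Chowdhary, Dupuis. Robust bounds on risk-sensitive functionals via Rényi divergence. *SIAM/ASA J. Uncertainty Quantification*, 2015.

Bazille, Genest, Jegourel, Sun. Global PAC bounds for learning discrete time Markov chains. *CAV*, 2020.

Bun, Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

Castellano, Min, Bazerque, Mallada. Learning to act safely with limited exposure and almost sure certainty. arXiv:2105.08748, 2021.

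Corso et al. A deep reinforcement learning approach to rare event estimation. arXiv:2211.12470, 2022.

Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 1988.

Donoho, Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

Feng et al. Dense reinforcement learning for safety validation of autonomous vehicles. *Nature*, 2023.

C. Liu, Li, Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.

Q. Liu, Chung, Szepesvári, Jin. When is partially observable reinforcement learning not scary? *COLT*, 2022.

Lu, Yi. Learning chance-constrained MDPs with Bellman distributional certificates. arXiv:2609.30856, 2026.

Ménard et al. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.

Russo, Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

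Solan. Continuity of the value of competitive Markov decision processes. *J. Theoretical Probability*, 2003.

Vaswani, Yang, Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270, 2022.

Wang, Zhou, Lui, Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.

Yang, Teh, Lin, Yu, Zhang, Li. Breaking safety paradox with feasible dual policy iteration. 2026.

Zhang, Ji, Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. arXiv:2203.12922, 2022.

Zuo, Stradi, Xue, Vakili. Instance-dependent regret for CMDPs with step-wise constraints. arXiv:2610.02520, 2026.

# A PROOFS

## A.1 PROOF OF THE LIMIT (THEOREM 1)

Fix an intervention of visibility at most $\eta$, with kernel $P'$. Run the learner in $P$. At each transition, toss an unobserved coin whose probability of heads is the rate $a$. A run in $P'$ can be coupled to agree with this run until the first head.

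Each episode contains a head with probability at most $\eta$. The two outputs therefore agree with probability at least $1-n\eta$. Hence the interval produced in $P$ contains $F_{P'}^\pi$ with probability at least $1-\delta-n\eta$.

Let $F_{P'}^\pi$ decrease to $\Phi^\pi(\eta)$. By continuity of probability, the lower endpoint is at most $\Phi^\pi(\eta)$ with probability at least $1-\delta-n\eta$. The upper endpoint is symmetric, and a union bound finishes the proof. □

## A.2 PROOF OF THE ACCESSIBILITY BOUNDS (PROPOSITION 1)

A transition $(x,u,y)$ occurs in an episode with probability at most $HW(x,u)P(y|x,u)$. The guard that always fires on inaccessible transitions thus has visibility at most $SAbH\omega$. By (1), its risk is $F_\omega^\pi$.

Now take any intervention of visibility at most $\eta$. Considering the first execution of $(x,u)$ gives $W(x,u)\bar a(x,u)\le\eta$. On an accessible transition, it follows that
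$$|P'(y|x,u)-P(y|x,u)|\le\bar a(x,u)\le(\eta/\omega)P(y|x,u).$$
Since $\eta/\omega<1/2$ and $\log(1/\gamma)\ge1-\gamma$, we have $\gamma^\theta\le1-\eta/\omega$ and $\gamma^{-\theta}\ge1+\eta/\omega$.

Let $G$ be the event that $N<\infty$ and the first $N$ transitions are accessible. Comparing path probabilities and using Jensen's inequality,
$$F_{P'}^\pi\ge\mathbb E_P^\pi\big[(\gamma^N\mathbf 1_G)^{1+\theta}\big]\ge(F_\omega^\pi)^{1+\theta}.$$
Under the additional hypothesis, every admissible path to a first violation is accessible. Then $F_\omega^\pi=F^\pi$, and
$$F_{P'}^\pi\le\mathbb E_P^\pi[(\gamma^N)^{1-\theta}]\le(F^\pi)^{1-\theta}.\qquad\square$$

## A.3 PROOF OF THE CONVERSION LEMMA (LEMMA 1)

**Step 1: Trimming one transition.** Let $p,q$ be probability densities and $D=D(p,q)$, so that $\int(\sqrt p-\sqrt q)^2=2D$. We construct $0\le\tilde p\le p$, vanishing where $q=0$, with
$$\int(p-\tilde p)\le17\lambda D,\qquad\int(\tilde p/q)^\lambda q\le1.\tag{7}$$

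Put $s=\min\{p/q,\,1+1/\lambda\}$ where $q>0$, and $s=0$ elsewhere. Young's inequality gives
$$p\le(1+1/\lambda)q+(1+\lambda)(\sqrt p-\sqrt q)^2.$$
Hence $\int(p-sq)\le2(1+\lambda)D\le3\lambda D$.

Because $s\le3/2$, we have $(s-1)^2\le5(\sqrt s-1)^2$. Clipping moves $p/q$ toward one, so $\int(s-1)^2q\le10D$. On $[0,1+1/\lambda]$, the second derivative of $s\mapsto s^\lambda$ is at most $e\lambda^2$. Taylor's theorem and $\int sq\le1$ now give
$$\int s^\lambda q\le1+5e\lambda^2D\le(1+14\lambda D)^\lambda.$$
Set $\tilde p=sq/(1+14\lambda D)$. The division removes at most $14\lambda D$ further mass, which proves (7).

**Step 2: Part (a).** Apply Step 1 at every $(x,u)$ to $p=P(\cdot|x,u)$ and $q=Q(\cdot|x,u)$, and put $a=1-\tilde p/p$ where $p>0$. Then $\bar a\le17\lambda D_Q$.

Let $R_t$ be the product of $\tilde p/q$ over the first $t$ transitions. By (7), $R_t^\lambda$ is a nonnegative supermartingale under $Q$, for any policy. Thus $\mathbb E_Q^\pi[R_T^\lambda;\,T<\infty]\le1$. Changing measure on each event $\{T=t\}$ and applying Hölder's inequality gives
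$$\mathbb E_P^\pi\Big[Z\prod_{t<T}(1-a_t)\Big]=\mathbb E_Q^\pi[ZR_T;\,T<\infty]\le\big(\mathbb E_Q^\pi Z^{\lambda/(\lambda-1)}\big)^{1-1/\lambda}.$$
Since $Z\le1$, this proves (3).

**Step 3: Part (b).** At each $(x,u)$ we construct a law $p'$ on the envelope such that
$$\operatorname{TV}(p,p')\le\frac{17\lambda D}{\sqrt{1-\gamma}},\qquad q\ll p',\qquad\int(q/p')^\lambda p'\le\frac1\gamma.\tag{8}$$

If $17\lambda^2D>1-\gamma$, take $p'=q$. Then $\operatorname{TV}(p,q)\le\sqrt{2D}\le\sqrt{34}\,\lambda D/\sqrt{1-\gamma}$, so (8) holds.

Otherwise, apply Step 1 with the roles exchanged to obtain $\tilde q\le q$. Its missing mass is $\tau\le17\lambda D\le(1-\gamma)/\lambda$. Set
$$p'=(1-\tau)p+(q-\tilde q).$$
Then $\operatorname{TV}(p,p')\le\tau$ and $q\ll p'$. The function $(v,w)\mapsto v^\lambda w^{1-\lambda}$ is convex and homogeneous of degree one, hence subadditive. Splitting $q=\tilde q+(q-\tilde q)$ gives
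$$\int q^\lambda p'^{\,1-\lambda}\le(1-\tau)^{1-\lambda}+\tau\le\frac1{1-(\lambda-1)\tau}+\tau\le\frac1{1-\lambda\tau}\le\frac1\gamma.$$

These laws form an admissible kernel $P'$. By Section 4.1, it comes from an intervention with the required mean rate. Let $R_t$ now be the likelihood ratio of $Q$ to $P'$. By (8), $\gamma^tR_t^\lambda$ is a supermartingale under $P'$. Hölder's inequality gives
$$F_Q^\pi=\mathbb E_{P'}^\pi\big[(\gamma^N)^{1-1/\lambda}(\gamma^NR_N^\lambda)^{1/\lambda};\,N<\infty\big]\le(F_{P'}^\pi)^{1-1/\lambda}.\qquad\square$$

## A.4 PROOF OF THE MAIN THEOREM (THEOREM 2)

For a function $w\ge0$ of state and action, let $Y(w)=\min\{1,\sum_{t<H}w(x_t,u_t)\}$. Note that $Y(cw)\le cY(w)$ for $c\ge1$.

**Step 1: Two bounds on firing probabilities.** For $w\in[0,1]$, elementary product bounds give
$$Y(w)/2\le1-\prod_{t<H}(1-w(x_t,u_t))\le Y(w).\tag{9}$$
For any rate $a$ and policy $\mu$,
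$$\mathbb E_P^\mu\Big[1-\prod_{t<H}(1-a_t)\Big]\le2\,\mathbb E_P^\mu Y(\bar a).\tag{10}$$

To prove (10), let $\sigma$ be the first $t<H$ with $\sum_{s\le t}\bar a(x_s,u_s)\ge1$, and let $\sigma=H$ if there is none. The quantity in brackets is at most $\mathbf 1\{\sigma<H\}+\sum_{t<\sigma}a_t$. The event $\{t<\sigma\}$ is determined before $x_{t+1}$ is drawn, so we may replace $a_t$ by $\bar a(x_t,u_t)$ in expectation. Each of the two terms is then at most $Y(\bar a)$.

**Step 2: The total observed width is small.** Let $Y_k$ be the value of $Y(w_k)$ on episode $k$. We show that, with probability at least $1-\delta/2$,
$$P\in\mathcal C_{n+1}\quad\text{and}\quad\sum_{k\le n}Y_k=O(\Gamma).\tag{11}$$

*Setting (F).* For a Bernoulli mean $p$ and its average $\hat p$ over $m$ samples, the Chernoff bound gives $\Pr(m\operatorname{kl}(\hat p,p)>\iota)\le2e^{-\iota}$. Also $\operatorname{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. A union bound over transitions and counts $m\le nH$ shows that $P$ passes every test with probability at least $1-\delta/2$.

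Write $z=(x,u)$. We have
$$Y_k\le\sum_z\min\{1,(m_{k+1}(z)-m_k(z))w_k(z)\}.$$
The first episode that visits $z$ contributes at most one. Since $\min\{1,v\}\le\log_2(1+v)$, each later episode contributes at most $2b\iota\log_2(m_{k+1}(z)/m_k(z))$. The sum telescopes to
$$\sum_kY_k\le SA\,(1+2b\iota\log_2(nH)).$$

*Setting (M).* Let $\Lambda_Q$ be the running log-likelihood ratio of $Q$ to $P$, and let $\Sigma_Q$ be the running sum of $D_Q$ over visited pairs. Both $e^{\Lambda_Q}$ and $e^{\Lambda_Q/2+\Sigma_Q}$ are supermartingales, the second because $\int\sqrt{pq}=1-D\le e^{-D}$.

By Ville's inequality, with probability at least $1-\delta/2$, both stay at most $e^\iota$ for all $Q$ and all times. On this event $P$ always passes. Every $Q\in\mathcal C_k$ has $\Lambda_Q\ge-\iota$ before episode $k$, and hence $\Sigma_Q\le3\iota/2$ at that time.

Put $v_k=\max_{Q\in\mathcal C_k}D_Q$. The Hellinger triangle inequality gives $w_k\le4v_k$. From episode $k$, retain the visited pairs whose predecessors in that episode have total $v_k$ below one. Their total $v_k$ is at least $Y(v_k)$.

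List all retained pairs chronologically as $z_1,z_2,\dots$. For $z_i$ from episode $k$, choose $Q_i\in\mathcal C_k$ with $D_{Q_i}(z_i)=v_k(z_i)$. Then
$$\sum_{j<i}D_{Q_i}(z_j)\le B:=3\iota/2+1.$$

Fix $\theta\ge1/(nH)$. Place each $z_i$ with $D_{Q_i}(z_i)>\theta$ in the first list on which $D_{Q_i}$ sums to at most $\theta$. Fewer than $B/\theta$ lists can reject it, and each list has length at most $d$. So there are at most $d(1+B/\theta)$ such pairs. Integrating over $\theta$ gives
$$\sum_iD_{Q_i}(z_i)\le1+d+dB\log(nH),$$
which proves (11).

**Step 3: The dual value is small.** Let $\mu_k$ be the $k$th dual policy, and let $y_k=\mathbb E_P^{\mu_k}Y(w_k)$ be the conditional mean of $Y_k$. Since $e^{-v}\le1-v/2$ on $[0,1]$, the process $\exp\sum_{j\le k}(y_j/2-Y_j)$ is a supermartingale. With probability at least $1-\delta/2$,
$$\sum_{k\le n}y_k\le2\sum_{k\le n}Y_k+2\log(2/\delta).\tag{12}$$
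Assume (11) and (12) from now on.

Let $Q_k$ be the model selected in (4). Apply Lemma 1(a) to $Q_k$ with $\lambda=2$, $T=H$ and $Z=\prod_{t<H}(1-w_k(x_t,u_t))$. The rate satisfies $\bar a\le34w_k$. By (9) and (10),
$$\mathbb E_P^{\mu_k}\Big[Z\prod_{t<H}(1-a_t)\Big]\ge1-y_k-68y_k.$$
Inequality (3) and $v^2\ge2v-1$ give $\mathbb E_{Q_k}^{\mu_k}Z\ge1-138y_k$. Therefore $\rho_k\le276y_k$.

The sets $\mathcal C_k$ and the widths $w_k$ decrease, so $\rho_k$ is nonincreasing. It follows that $\rho_{n+1}=O(\Gamma/n)$. Since $P\in\mathcal C_{n+1}$, (9) shows that for a large enough universal $K$,
$$\sup_{\mu\in\Pi_{\rm d}}\mathbb E_P^\mu Y(D_Q)\le2\rho_{n+1}\le\eta_n/34\qquad\text{for all }Q\in\mathcal C_{n+1}.\tag{13}$$

**Step 4: Conclusions.** Fix $Q\in\mathcal C_{n+1}$ and $\lambda\ge2$. By (10) and (13), the rate in Lemma 1(a) has visibility at most $\lambda\eta_n$. Use it as a guard, and apply (1) and (3) with $T=N$ and $Z=\gamma^N$. This gives
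$$\Phi^\pi(\lambda\eta_n)\le(F_Q^\pi)^{1-1/\lambda}.$$
In the same way, Lemma 1(b) gives $F_Q^\pi\le\Psi^\pi(\lambda\eta_n/\sqrt{1-\gamma})^{1-1/\lambda}$. Together with $P\in\mathcal C_{n+1}$, these prove (5).

The kernel $Q$ itself comes from an intervention with $\bar a\le\sqrt{2D_Q}$. By Cauchy–Schwarz, $Y(\sqrt{2D_Q})\le\sqrt{2H\,Y(D_Q)}$. By (10), Jensen's inequality and (13), its visibility is at most $2\sqrt{2H\eta_n/34}\le\sqrt{H\eta_n}$. This proves (6).

Finally, let $\pi\in\Pi_{\rm d}$ and $Z=(1-\gamma)\sum_{t<H}\gamma^tr(x_t,u_t)$. Apply (3) with $T=H$ to both $Z$ and $1-Z$, and use $v^{1-1/\lambda}\le v+1/\lambda$. This gives
$$|\mathbb E_P^\pi Z-\mathbb E_Q^\pi Z|\le\lambda\eta_n+1/\lambda.$$
Take $\lambda=\eta_n^{-1/2}$ if $\eta_n\le1/4$. Otherwise the claim is trivial. Rewards from time $H$ onward change the difference by at most $\gamma^H$. □

## A.5 PROOF OF THE RETURN LIMIT (THEOREM 3)

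Let $\eta=\xi/(SAb\,n)$. For each transition $e$ in the envelope, put
$$a^*(e)=\sup\{a(e):\operatorname{vis}(a)\le\eta\}.$$
Visibility is monotone and continuous in the rate. So the rate equal to $a^*(e)$ on $e$ and zero elsewhere has visibility at most $\eta$. A union bound over transitions gives $\operatorname{vis}(a^*)\le\xi/n$.

Run the learner in $P$, and attach an independent uniform variable $U_i$ to each observed transition $e_i$. Let $G$ be the event that $U_i>a^*(e_i)$ for all $i$. Then $\Pr(G)\ge1-\xi$. Define $\bar\pi$ to draw a policy from the law of $\hat\pi$ given $G$, and to follow it.

Take any intervention of visibility at most $\eta$, with kernel $P'$, and let it fire when $U_i\le a(e_i)$. On $G$ it never fires, so the coupled run in $P'$ has the same output. Hence
$$\alpha\ge\mathbb E_{P'}[F_{P'}^{\hat\pi}]\ge\Pr(G)\,F_{P'}^{\bar\pi}.$$
Taking the supremum over interventions proves the risk bound. Returns lie in $[0,1]$, so $\mathbb E_P[V^{\hat\pi}]\le V^{\bar\pi}+\xi$. □

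## A.6 PROOF OF THE MINIMAX BOUND (THEOREM 4)

**Step 1: Construction.** Put $m=2^k$, $g=64k\kappa_0/\epsilon\le1$ and $\Delta=12\epsilon/\ell\le1/4$. Rewards are zero. With probability $g$, the initial state is the root of a binary tree of depth $k$. Otherwise it is $\bot$. The leaves are the states $x_{i,1}$, $i\le m$, and each begins a *lane*. The family is indexed by $\vartheta\in[A]^{m\times\ell}$.

- At an internal node, actions 1 and 2 *steer* to the left and right child. Every other action *drifts*: it leads to each child with probability $1/4$ and to $\bot$ with probability $1/2$.
- At $x_{i,j}$ with $j\le\ell$, action $u$ leads to $x_{i,j+1}$ with probability $1/2-\Delta\mathbf 1\{u=\vartheta_{ij}\}$, and otherwise to $y_{i,j}$.
- At $y_{i,j}$, action 1 leads to $\bot$ and every other action leads to $x_{i,j+1}$.

All states $x_{i,\ell+1}$ are identified with one violating state, which leads to $\bot$. The envelope is the support together with $\bot$. It does not depend on $\vartheta$ and has size at most three.

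The policy that drifts, plays $\vartheta_{ij}$, and halts whenever possible has risk
$$\alpha=g\,2^{-k}\gamma^{k+\ell}(1/2-\Delta)^\ell.$$
Since $g\ge\kappa_0$, we have
$$\ell\log2\le\log(1/\alpha)\le\log(1/g)+k\log4+\ell\log8\le4\ell.$$

**Step 2: The bottleneck.** Suppose $F^\pi>e^{2\epsilon}\alpha$ and $\Phi^\pi(\eta)\le e^\epsilon\alpha$. Then some intervention of visibility at most $\eta$ reduces the risk below $e^{-\epsilon}F^\pi$. By (1), some possible violating path has $\prod_t(1-a_t)<e^{-\epsilon}$. On this path, $\sum_ta_t\ge1-e^{-\epsilon}\ge\epsilon/2$.

Suppose the tree transitions contribute at least $\epsilon/4$. Then one of them has rate at least $\epsilon/(4k)$. A dual policy can steer to its starting node and take its action, so $\eta\ge g\epsilon/(16k)$.

Otherwise the lane contributes at least $\epsilon/4$. Let $s_j$ be the total rate of the one or two transitions at stage $j$. A dual policy steers to this lane and copies the path's actions. At any $y_{i,j}$ off the path, it plays action 2. It passes every stage, and at stage $j$ it independently triggers the intervention with probability at least $s_j/8$. Hence $\eta\ge g(1-e^{-\epsilon/32})\ge g\epsilon/64$.

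In both cases $\eta\ge\kappa_0$, so $\kappa\ge\kappa_0$.

**Step 3: A safe policy reveals $\vartheta$.** Let $\pi$ be deterministic, possibly history-dependent. We count only violating paths that avoid all states $y_{i,j}$.

Suppose $\pi$ drifts at every node on the way to lane $i$. Let $\hat\vartheta_{ij}$ be its action at $x_{i,j}$ on the direct path, and let $e_i$ count the indices $j$ with $\hat\vartheta_{ij}\ne\vartheta_{ij}$. This lane contributes
$$(\alpha/m)(1-2\Delta)^{-e_i}\ge(\alpha/m)(1+2\Delta e_i).$$

The remaining lanes are partitioned by the first node at which $\pi$ steers. Such a node at depth $j$ is reached with probability $g4^{-j}$. From there, a lane is reached with probability at least $2^{-(k-j-1)}$. The $m2^{-j}$ lanes below the node therefore contribute at least $2\alpha2^{-j}$, which is $2\alpha/m$ per lane. Set $\hat\vartheta_{ij}=1$ on these lanes.

Since $2\Delta\ell=24\epsilon\le1$, we obtain
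$$F^\pi\ge\alpha\,(1+24\epsilon\cdot\operatorname{err}),$$
where $\operatorname{err}$ is the fraction of incorrect entries of $\hat\vartheta$. The guess $\hat\vartheta$ depends only on $\pi$. A randomized policy is a mixture of deterministic ones, so the bound holds for it with the expected error.

A policy of risk at most $e^{2\epsilon}\alpha\le(1+3\epsilon)\alpha$ thus has expected error at most $1/8$. A learner that succeeds with probability $3/4$ therefore guesses an expected fraction at least $5/8$ of the entries.

**Step 4: Guessing is expensive.** Draw $\vartheta$ uniformly. Let $M_{ij}$ count the training transitions out of $x_{i,j}$, and set $T=A/(128\Delta^2)$. Since $\sum_{i,j}\mathbb EM_{ij}\le ng\ell$, the average of $\Pr(M_{ij}>T)$ over $(i,j)$ is at most $ng/(mT)$.

Fix $(i,j)$ and all other entries. Stop the experiment just before $M_{ij}$ would exceed $T$. Let $\mathbb P_u$ be the law of the stopped experiment when $\vartheta_{ij}=u$, and let $\mathbb P_0$ be its law when no action is favored at $x_{i,j}$. If $M_u$ counts the uses of $u$ there, then
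$$\operatorname{KL}(\mathbb P_0\|\mathbb P_u)=-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0M_u\le4\Delta^2\,\mathbb E_0M_u,\qquad\sum_uM_u\le T.$$
By the inequalities of Pinsker and Jensen,
$$\frac1A\sum_u\mathbb P_u(\hat\vartheta_{ij}=u,\ \text{the experiment is not stopped})\le\frac1A+\sqrt{\frac{2\Delta^2T}{A}}\le\frac13+\frac18.$$
Combining this with Step 3 gives $5/8\le1/3+1/8+ng/(mT)$, so
$$n\ge\frac{mA}{768\,g\Delta^2}.$$
Substitute $g$ and $\Delta$, and use $S\le4m\ell$, $\log(1/\alpha)\le4\ell$ and $k\le\log_2S$. □

## A.7 CASE STUDY: CONTROLLED RANDOM WALK

A walk on $\{0,\dots,L\}$ starts at $0$ and violates the constraint at $L$. The actions *retreat* and *advance* move it up with probability $1/4$ and $3/4$, respectively. Otherwise it moves down, or stays at $0$. The envelope contains these moves and $\bot$. Take $H=5L$, and let $\pi$ always retreat.

Under $\pi$, the mean of $3^{x_t}$ grows by at most $1/2$ per step before the violation. An episode therefore violates with probability at most $4L3^{-L}$. By Theorem 1, a valid method that runs only $\pi$ needs $\Omega(3^L/L)$ episodes to prove that its risk is positive.

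A dual policy that advances reaches any given position within $4L$ steps with probability at least $1/2$. So (2) holds with $\omega=1/8$. For $\zeta\in(0,1)$, take $\lambda=4/\zeta$ in (5). After $\tilde O\big(L(1-\gamma)^{-3/2}\zeta^{-2}\big)$ episodes, the exponent $\theta$ in (2) is at most $\zeta/4$. With probability at least $1-\delta$, PDPI then obtains
$$(F^{\pi'})^{1+\zeta}\le\underline F^{\pi'}\le\overline F^{\pi'}\le(F^{\pi'})^{1-\zeta}\qquad\text{for every policy }\pi'.$$

# B PSEUDOCODE

**Algorithm 1:** Probing dual policy iteration (PDPI)

**Initialize:** $\mathcal C_1$ is the set of admissible kernels in (F), or $\mathcal M$ in (M).

1. For $k=1,\dots,n$:
   - Compute the width $w_k$.
   - Choose $(\mu_k,Q_k)$ attaining at least half the value of (4).
   - Run $\mu_k$ for one episode.
   - Remove the kernels that fail the test of Section 5.2 to obtain $\mathcal C_{k+1}$. Abstain if none remains.
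2. Report $[\underline F^\pi,\overline F^\pi]$ for any requested policy.
3. Choose the primal policy as in Corollary 1.

# C DISCUSSION

## C.1 LEARNERS THAT TRUST A MODEL CLASS

Theorem 1 concerns methods that are valid in all admissible environments. A method that trusts a small class $\mathcal M$ may extrapolate beyond the hidden interval. For such methods, restrict Definition 4 to interventions whose kernels lie in $\mathcal M$. The proofs of Theorem 1 and of (6) are unchanged, so the bounds still match up to polynomial overhead. We do not claim the sharper bound (5) for this restricted interval.

## C.2 LIMITATIONS

The dual policies may violate the constraint during training, as in FDPI. Corollary 1(b) needs enough episodes relative to $\kappa$, which the learner may not know. Part (a) is safe without such a condition. The finite upper bound contains a factor $b$ that Theorem 4 does not match when the branching is large.
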